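# Order-Optimal Equitable Geographical Load Balancing under Ecological Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Equity-aware geographical load balancing (GLB) routes AI workloads so as to limit environmental harm in the worst-off region. When harm is measured by average footprint, the known online guarantee for arbitrary inputs leaves a constant gap to the offline optimum. Ecosystems, however, respond to each withdrawal and then recover. This paper studies equitable GLB when a region's stress is the convolution of its bounded footprints with a known nonincreasing recovery kernel $k$, and the worst regional damage is charged in every slot.

We give an online algorithm with no tunable parameter. With $N$ regions, its gap to the unrestricted offline optimum is $O(\Lambda)$, where $\Lambda$ is the largest weight that $k$ puts on a set of lags of logarithmic measure $\ln N$. If the convex damage functions may vary over time, this is optimal up to a universal constant for every such kernel, every horizon, and every $N\ge3$.

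Rolling averages and exponential recovery have $\Lambda=\Theta(1)$. For the $1/\tau$ drawdown law of a confined aquifer, normalized over $T$ slots, the gap vanishes on arbitrary inputs: it is at most $(2\ln N+3)/\ln T$ times the range of the equity cost. For large $N\le T$, this is within a factor $2+o(1)$ of optimal, and its order is optimal even for fixed linear damage functions.

## 1 Introduction

Data centers that serve AI models draw water and electricity from the places that host them. Operators can move inference requests between sites, so routing determines which communities bear these costs. Li, Yang, Wierman, and Ren [1] showed that routing for low total cost can concentrate the burden on a few regions. They proposed adding the largest regional footprint to the objective, and gave an online algorithm, eGLB, for the resulting problem.

The difficulty is that today's routing affects which region will be worst off later. The guarantee in [1] bounds the gap to the offline optimum by $O(1)$, which is the order of the equity cost itself. Removing this gap without stochastic assumptions was left as an open challenge. For long-term fairness costs in general, a constant gap is unavoidable [2, 3], and vanishing bounds have required restrictions on the inputs or on the benchmark [2–5].

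These results measure harm by a plain average over the horizon. A second question raised in [1] is how environmental science could quantify the effect on each region. A standard tool is the *response function*, which gives the effect of a unit withdrawal $\tau$ time units later. In a confined aquifer, for example, the drawdown decays like $1/\tau$ [6].

In this paper, we show that the two questions are linked. The shape of the response function determines how much is lost by not knowing the future. We consider nonincreasing responses and bounded per-slot footprints, and prove the following.

- **An algorithm.** Our algorithm, rGLB, records when each region was worst off and passes that record through the region's response function. The result is the region's price. Its gap is $O(\Lambda)$ for an explicit functional $\Lambda$ of the response (Theorem 1).
- **Optimality.** With time-varying damage functions and $N\ge3$ regions, the optimal gap is $\Theta(\Lambda)$ for every response and horizon (Theorem 2). For fixed linear damage and $N\ge9$, the same holds at the worst horizon, up to the first-lag weight, whenever $\tau k(\tau)$ is unimodal (Theorem 3).
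- **A vanishing gap for groundwater.** For the normalized $1/\tau$ response, the gap is $O(\ln N/\ln T)$, with no stochastic assumption and no restriction on the benchmark (Theorem 4).

The idea is time reversal. The correct price for a withdrawal is a weighted sum over the *future* slots in which the region is worst off. We use the same sum over the *past*. The error is a convolution with an odd kernel, which for an aquifer is the Hilbert transform. Cancellation makes this error much smaller than either sum.

Our results do not remove the gap for the plain average used in [1]. Its rolling version is in fact among the hardest responses.

## 2 Problem Formulation

We follow the GLB model of [1]. There are $N$ data centers, one per region, and $T$ time slots. In slot $t$, the operator learns the demands at its gateways and chooses a routing $x(t)\in\mathcal X_t$. The set $\mathcal X_t$ requires that all demand be served, subject to site capacities and routing restrictions.

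**Energy cost.** A routing $x$ costs $g_t(x)$, which depends on the current electricity prices.

**Footprint.** The routing creates a footprint $f_{i,t}(x)\in[0,1]$ in region $i$, measured in units of the largest possible per-slot footprint. We treat one footprint, say water. Appendix A adds carbon.

**Ecological stress.** Region $i$ has a known nonnegative *kernel* $k_i(1),k_i(2),\dots$, assumed nonincreasing unless stated otherwise. Its stress at the start of slot $t$ is

$$S_{i,t}=\sum_{\tau=1}^{t-1}k_i(\tau)\,f_{i,t-\tau}(x(t-\tau)).$$

**Damage.** The damage in region $i$ is $H_{i,t}(S_{i,t})$, where $H_{i,t}$ is convex, nondecreasing, and $\theta$-Lipschitz. Dependence on $t$ allows for droughts and for other water users.

The data $\mathcal X_t,g_t,f_{i,t},H_{i,t}$ are revealed in slot $t$ and are otherwise arbitrary. Our upper bounds need only that $\mathcal X_t$ is nonempty and compact and that $g_t$ and $f_{i,t}$ are continuous. Our lower bounds use one gateway, linear costs, and no routing restrictions.

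## 3 Equitable GLB under Ecological Memory

### 3.1 Objective

Given an equity weight $\mu>0$, the goal is to minimize

$$\operatorname{cost}(x)=\frac1T\sum_{t=1}^T\Big[g_t(x(t))+\mu\max_i H_{i,t}(S_{i,t})\Big].\tag{1}$$

Put $R=\mu\theta$. If each kernel has total weight at most one, the equity terms of two plans differ by at most $R$.

The *gap* of an algorithm is its expected cost minus the least cost of any feasible plan chosen in hindsight. When all regions share a kernel $k$, let $\Gamma(N,T,k)$ be the infimum, over randomized online algorithms, of the worst-case gap. Define $\Gamma^{\rm fix}(N,T,k)$ in the same way with $H_{i,t}(s)=\theta s$ for all $i,t$.

The quantity that governs the gap is

$$\Lambda_{N,T}(k)=\min_{h\ge0}\Big\{h\ln N+\sum_{\tau<T}\Big(k(\tau)-\frac h\tau\Big)^+\Big\}.\tag{2}$$

By linear programming duality,

$$\Lambda_{N,T}(k)=\max\Big\{\sum_{\tau<T}a(\tau)k(\tau):\ 0\le a(\tau)\le1,\ \sum_{\tau<T}\frac{a(\tau)}\tau\le\ln N\Big\}.\tag{3}$$

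The lags between $\ell$ and $N\ell$ have logarithmic measure about $\ln N$. Thus $\Lambda$ measures how much of the response is concentrated on about $\log_2N$ octaves of time, which need not be adjacent.

### 3.2 An Online Algorithm

> **Algorithm 1: GLB with time-reversed prices (rGLB).** For $t=1,2,\dots$:
>
> 1. Set the prices $\kappa_{i,t}=\sum_{\tau=1}^{t-1}k_i(\tau)\,y_{i,t-\tau}$.
> 2. Choose $x(t)\in\arg\min_{x\in\mathcal X_t}\big\{g_t(x)+\sum_i\kappa_{i,t}f_{i,t}(x)\big\}$.
> 3. Pick a region $i_t$ maximizing $H_{i,t}(S_{i,t})$. Set $y_{i_t,t}$ to $\mu$ times a subgradient of $H_{i_t,t}$ at $S_{i_t,t}$. Set $y_{i,t}=0$ for $i\ne i_t$.

Step 2 is a single-slot GLB problem with adjusted prices. There is no learning rate, and the algorithm uses no forecast.

For a finitely supported $u:\mathbb Z\to\mathbb R$, define

$$(D_ku)(t)=\sum_{\tau\ge1}k(\tau)\,[u(t+\tau)-u(t-\tau)].$$

Write $y_i$ for the sequence $(y_{i,t})_t$, extended by zero outside $\{1,\dots,T\}$.

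**Lemma 1.** *For any kernels and any feasible plan $x^*$, rGLB satisfies*

$$\operatorname{cost}(x)-\operatorname{cost}(x^*)\le\frac1T\sum_{i=1}^N\sum_{t=1}^T|(D_{k_i}y_i)(t)|.$$

*Proof.* Let $S^*$ be the stress under $x^*$, and let $\Delta_{i,t}=f_{i,t}(x(t))-f_{i,t}(x^*(t))$. The choice of $i_t$ and convexity give

$$\mu\max_iH_{i,t}(S_{i,t})-\mu\max_iH_{i,t}(S^*_{i,t})\le\sum_iy_{i,t}(S_{i,t}-S^*_{i,t}).$$

Summed over $t$, the right side equals $\sum_{i,t}\pi_{i,t}\Delta_{i,t}$, where $\pi_{i,t}=\sum_{\tau\ge1}k_i(\tau)y_{i,t+\tau}$. Step 2 gives

$$g_t(x(t))-g_t(x^*(t))\le-\sum_i\kappa_{i,t}\Delta_{i,t}.$$

Add these bounds, and use $\pi_{i,t}-\kappa_{i,t}=(D_{k_i}y_i)(t)$ and $|\Delta_{i,t}|\le1$. ∎

The next estimate supplies the cancellation. It is an $L\log L$ inequality of classical type [18, 19].

**Lemma 2.** *Let $k\ge0$ be nonincreasing, with $\tau k(\tau)\le h$ for all $\tau$. Let $u:\mathbb Z\to[0,1]$ vanish outside $\{1,\dots,T\}$ and have sum $pT>0$. Then*

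$$\frac1T\sum_{t=1}^T|(D_ku)(t)|\le100\,h\,p\ln(e/p).$$

The bound does not depend on the total weight of $k$, which can be as large as $h\ln T$. Combining the lemmas gives the main guarantee.

**Theorem 1.** *Let $N\ge2$ and let the kernels be nonincreasing. On every instance and for every feasible plan $x^*$, rGLB satisfies*

$$\operatorname{cost}(x)\le\operatorname{cost}(x^*)+250\,R\max_i\Lambda_{N,T}(k_i).$$

Lemma 2 and Theorem 1 are proved in Appendix B. The factor $\ln N$ in (2) arises as an entropy. Only one region is marked in each slot, so the fractions of time for which the regions are marked sum to at most one.

## 4 Optimality and the Case of Groundwater

### 4.1 Lower Bounds

**Theorem 2.** *For all $N\ge3$, $T\ge2$, and nonincreasing $k$,*

$$\frac R{128}\,\Lambda_{N,T}(k)\le\Gamma(N,T,k)\le250\,R\,\Lambda_{N,T}(k).$$

The proof is in Appendix C. The table evaluates $\Lambda$ for $3\le N\le T$. Its first three rows follow from (3) by selecting the lags in one interval $(\ell/2,\ell]$.

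| Response, with total weight one | $\Lambda_{N,T}$ |
|---|---|
| Rolling average over fewer than $T$ slots | between $1/2$ and $1$ |
| Exponential, $k(\tau)=(1-\rho)\rho^{\tau-1}$, with $T>1/(1-\rho)$ | $\Theta(1)$ |
| Power law $\tau^{-\beta}$ on lags below $T$, with fixed $\beta>0$, $\beta\ne1$ | $\Theta(1)$ |
| Power law $1/\tau$ on lags up to $T$ | $\Theta(\ln N/\ln T)$ |

Among power laws, the gap therefore vanishes only at the exponent of a confined aquifer.

Theorem 2 lets the damage functions change, whereas [1] keeps them fixed. For the shapes in the table, fixing them does not change the order of the worst gap over horizons, apart from the first lag.

**Theorem 3.** *Let $N\ge9$. Let $k$ be nonincreasing and summable, with $\tau k(\tau)$ unimodal, and put $\Lambda^*=\sup_T\Lambda_{N,T}(k)$. Then*

$$\frac R{6144}\big(\Lambda^*-k(1)\big)\le\sup_T\Gamma^{\rm fix}(N,T,k)\le250\,R\,\Lambda^*.$$

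The proof is in Appendix D. Subtracting $k(1)$ is necessary. If only the first lag matters and damage is fixed, then (1) separates over slots and the optimal gap is zero.

### 4.2 Groundwater

In Theis's model [6], the drawdown at a fixed distance from a well, $\tau$ time units after a unit withdrawal, is proportional to $\tau^{-1}e^{-a/\tau}$. We treat the near-well form $1/\tau$ here and the delay factor in Appendix A. Let $Z_T=\sum_{\tau\le T}1/\tau$. Normalizing by $Z_T$ keeps stress in $[0,1]$, as normalizing by $T$ does in [1].

**Theorem 4.** *Let $3\le N\le T$, and let every region have the kernel $k(\tau)=1/(\tau Z_T)$ for $\tau\le T$. There is a universal $c>0$ such that:*

*(a) The gap of rGLB is at most $R(2\ln N+3)/\ln T$ on every instance.*

*(b) $\Gamma(N,T,k)\ge(1-o(1))R\ln N/\ln T$ as $N\to\infty$, uniformly in $T\ge N$.*

*(c) If $N\ge9$ and $T\ge16$, then $\Gamma^{\rm fix}(N,T,k)\ge cR\ln N/\ln T$.*

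*(d) With time-varying damage, every algorithm that sees the next $w$ slots exactly, where $1\le w\le T/16$, has worst-case gap at least $cR\min\{\ln N,\ln(T/w)\}/\ln T$.*

The proof is in Appendix E. By (d), exact forecasts of length up to $T/\max\{N,16\}$ improve the worst case by at most a constant factor.

The groundwater objective still controls the average footprint $\bar f_i$. With $W(u)=\sum_{\tau\le u}k(\tau)$, we have $\frac1T\sum_s(1-W(T-s))=1/Z_T$. So the average stress in region $i$ is at least $\bar f_i-1/Z_T$. For fixed damage functions, Jensen's inequality then shows that a plan's cost under the objective of [1] is at most its cost under (1) plus $R/Z_T$. The two objectives can nevertheless have different offline optima.

## 5 Related Work

GLB was developed to reduce total energy cost and emissions [8]. Minimax environmental equity was introduced in [1], and recent work weights water use by local stress [9]. Online guarantees for long-term fairness costs use stochastic inputs [4], restricted adversaries [3], or benchmarks constrained over frames [2, 5]. We leave the inputs and the benchmark unrestricted and identify the role of the response function.

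For loads that accumulate permanently, online min-max assignment has a logarithmic competitive ratio [10]. Recent work establishes broad optimality of water-filling [11] and derives algorithms from posterior martingales and maximal inequalities [12]. Our lower bounds also use conditional expectations, as electricity prices, together with Yao's principle.

Online optimization with memory has been studied against fixed decisions [13] and, for strongly convex costs, against the offline optimum [14]. Closest in spirit is regret-optimal control [15], which approximates an anticausal operator by a causal one for quadratic costs. Our costs are nonsmooth and our per-slot decision sets are arbitrary. The relevant error is an $\ell_1$ error, which produces the dependence on $N$ in (2).

Selective prediction [16] shows that future averages of an arbitrary bounded sequence are predictable at a random time scale. Fishelson and Mohri [17] use harmonic averages of the past, arranged in a Hilbert-type matrix, for online calibration. This is the closest use of such cancellation known to us. The harmonic analysis below is classical [18–20]. Our contribution is the reduction in Lemma 1, the resulting algorithm, and the matching characterization of the gap.

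## 6 Concluding Remarks

For nonincreasing responses and time-varying damage, the cost of not knowing the future is determined, up to constants, by how concentrated the response is across time scales. An aquifer spreads its response evenly across scales, and a simple rule then approaches the offline optimum on every input.

Convergence is logarithmic, and Theorem 4 shows that this is unavoidable. The results are worst-case statements and have not been evaluated on traces. Two questions remain open: the factor of two between Theorem 4(a) and (b), and the optimal gap for fixed damage when $\tau k(\tau)$ has several peaks.

## Appendix

## A Extensions

**Carbon and water.** With one equity term per footprint, run Steps 1 and 3 for each and include both prices in Step 2. The inequalities in Lemma 1 add, so the bounds of Theorem 1 add. Setting either footprint to zero shows that their sum is tight up to a constant, under the assumptions of Theorem 2.

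**Delayed responses.** Suppose each $k_i$ rises to a peak and then falls, with $\tau k_i(\tau)\le h$. Put $k_i^+(\tau)=\max_{\sigma\ge\tau}k_i(\sigma)$. Both $k_i^+$ and $k_i^+-k_i$ are nonnegative, nonincreasing, and at most $h/\tau$. Applying Lemma 2 to both, followed by (5) below, bounds the gap of rGLB by $200Rh(1+\ln N)$.

This covers the leaky-aquifer response $k(\tau)\propto\tau^{-1}e^{-a/\tau-\tau/b}$ [7]. For integers $1\le a<b$ and total weight one, we may take $h=e^2/\ln(b/a)$. The gap is then $O(R\ln N/\ln(b/a))$ at every horizon.

## B Proof of Theorem 1

**Proof of Lemma 2.** The case $h=0$ is trivial, so scale to $h=1$. Set $k(\tau)=0$ for $\tau\ge T$. This does not change $D_ku$ on $\{1,\dots,T\}$. Write $D=D_k$.

*Step 1: an $\ell_2$ bound.* The Fourier multiplier of $D$ has modulus $2|\sum_\tau k(\tau)\sin\tau\omega|$. For $0<\omega\le\pi$, let $m=\lfloor\pi/\omega\rfloor$. The terms with $\tau\le m$ contribute at most $m\omega\le\pi$ to the sum.

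Sums of $\sin\tau\omega$ over intervals are bounded by $1/\sin(\omega/2)\le\pi/\omega$. By summation by parts, the remaining terms contribute at most $k(m+1)\pi/\omega\le1$. Hence

$$\|Dv\|_2\le2(\pi+1)\|v\|_2\le9\|v\|_2.$$

*Step 2: a weak $\ell_1$ bound.* Fix $\lambda>0$ and put $\alpha=\lambda/15$. Consider the maximal dyadic intervals $I\subset\mathbb Z$, singletons included, on which the average of $u$ exceeds $\alpha$. They are disjoint, their averages are at most $2\alpha$, and $\sum_I|I|\le\|u\|_1/\alpha$. Outside them, $u\le\alpha$.

Let $v$ be obtained from $u$ by averaging on each $I$. Then $\|v\|_2^2\le2\alpha\|u\|_1$. Also $u-v=\sum_Ib_I$, where $b_I$ is supported on $I$, has sum zero, and satisfies $\|b_I\|_1\le2\sum_{s\in I}u(s)$.

Let $3I$ be $I$ together with its two neighbors of equal length. Take two points of $I$ at distance $r<|I|$. As $t$ ranges over one side of the complement of $3I$, their coefficients in $D(\cdot)(t)$ differ in total by at most

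$$\sum_{\tau>|I|}\big(k(\tau)-k(\tau+r)\big)\le r\,k(|I|+1)\le1.$$

Since $b_I$ has sum zero, $\sum_{t\notin3I}|Db_I(t)|\le2\|b_I\|_1$. Chebyshev's inequality for $Dv$, and Markov's inequality for $D(u-v)$ outside $\bigcup_I3I$, now give

$$\#\{t:|Du(t)|>\lambda\}\le\Big(\frac{4\cdot81\cdot2\alpha}{\lambda^2}+\frac3\alpha+\frac8\lambda\Big)\|u\|_1\le\frac{100\|u\|_1}\lambda.$$

*Step 3: integration.* We have $\|u\|_2^2\le\|u\|_1=pT$. The fraction of $t\in\{1,\dots,T\}$ with $|Du(t)|>\lambda$ is therefore at most each of $1$, $100p/\lambda$, and $81p/\lambda^2$. Integrate these over $(0,p)$, $(p,1)$, and $(1,\infty)$, respectively. The total is

$$82p+100p\ln(1/p)\le100p\ln(e/p).\qquad∎$$

**Proof of Theorem 1.** Truncate the kernels to lags below $T$, and put $\Lambda=\max_i\Lambda_{N,T}(k_i)$. Let $h_i$ attain the minimum in (2) for $k_i$, and write

$$k_i'(\tau)=\min\{k_i(\tau),h_i/\tau\},\qquad k_i''=k_i-k_i'.$$

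Then $k_i'$ is nonincreasing, $h_i\le\Lambda/\ln N$, and $\|k_i''\|_1\le\Lambda$.

Let $u_i=y_i/R$ and $p_i=\|u_i\|_1/T$. Each $u_i$ takes values in $[0,1]$, and $\sum_ip_i\le1$. Apply Lemma 2 to $k_i'$, and use $\|D_{k_i''}u_i\|_1\le2\|k_i''\|_1\|u_i\|_1$. Lemma 1 gives

$$\operatorname{cost}(x)-\operatorname{cost}(x^*)\le R\Lambda\sum_i\Big[\frac{100}{\ln N}\,p_i\ln(e/p_i)+2p_i\Big],\tag{4}$$

where terms with $p_i=0$ are zero. The function $p\ln(e/p)$ is increasing and concave on $[0,1]$, so

$$\sum_ip_i\ln(e/p_i)\le1+\ln N.\tag{5}$$

Finally, $100(1+1/\ln2)+2<250$. ∎

## C Proof of Theorem 2

The upper bound is Theorem 1. All our lower bounds use the following construction.

**The network.** There are $n\le N-1$ *wet* sites, each with capacity one and footprint equal to its load. One *dry* site has capacity $n$ and no footprint. Any other site has capacity zero. A single gateway has demand $n$ per slot. A routing is thus an arbitrary vector $x_t\in[0,1]^n$ of wet loads.

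**The prices.** Let $i_t$ be a random wet site, adapted to a filtration $(\mathcal F_t)$. Define

$$\pi_{i,s}=R\sum_{\tau=1}^{T-s}k(\tau)\mathbf 1\{i_{s+\tau}=i\},\qquad\kappa_{i,s}=\mathbb E[\pi_{i,s}\mid\mathcal F_s].$$

The dry site has unit price $P=R\sum_{\tau<T}k(\tau)$. Wet site $i$ has price $P-\kappa_{i,s}\ge0$. Exchanging sums gives

$$\sum_t\big[g_t(x_t)+RS_{i_t,t}\big]=C_0+\sum_{s,i}(\pi_{i,s}-\kappa_{i,s})x_{i,s},\tag{6}$$

where $C_0$ is a deterministic constant.

The inputs through slot $s$ will be $\mathcal F_s$-measurable. For an online algorithm, whose own randomness is independent of the instance, the last sum in (6) therefore has expectation zero. A lower bound on the expected gap over this random instance holds for at least one fixed instance.

**Time-varying damage.** Let $H_{i,t}(s)=\theta s$ for $i=i_t$, and $H_{i,t}=0$ otherwise. Then (6) equals $T\operatorname{cost}(x)$. The offline optimum sets $x_{i,s}=1$ exactly when $\pi_{i,s}<\kappa_{i,s}$. Hence

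$$\Gamma\ge\frac1T\sum_{s,i}\mathbb E(\kappa_{i,s}-\pi_{i,s})^+=\frac1{2T}\sum_{s,i}\mathbb E|\pi_{i,s}-\kappa_{i,s}|.\tag{7}$$

**Choosing the time scales.** For $j\ge0$ with $2^{j+1}\le T$, put $a_j=2^jk(2^{j+1}-1)$. Let $d=\lfloor\log_2(N-1)\rfloor$. Let $Q$ index the $d$ largest $a_j$, or all of them if there are fewer than $d$. Put $A=\sum_{j\in Q}a_j$.

The intervals $[2^{j+1}-1,\,2^{j+2}-2]$ cover all lags below $T$. On the $j$th interval, $k$ has total weight at most $2a_j$, and $\tau k(\tau)\le4a_j$. For $j\notin Q$, we have $a_j\le A/d$. Taking $h=4A/d$ in (2), and using $\ln N\le(d+1)\ln2$, gives

$$\Lambda_{N,T}(k)\le\frac{4A\ln N}d+2A\le8A.\tag{8}$$

**The random sequence.** Label $n=2^{|Q|}$ wet sites by the strings in $\{0,1\}^Q$. For each $j\in Q$, divide time into consecutive blocks of length $2^j$, and draw an independent fair bit for each block. Bit $j$ of $i_t$ is the bit of the block containing $t$. Let $\mathcal F_t=\sigma(i_1,\dots,i_t)$.

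Call $s$ *$j$-early* if it lies in the first half of a complete block of length $2^{j+1}$. There are $2^j\lfloor T/2^{j+1}\rfloor\ge T/4$ such slots. Fix one, and let $I$ be the second half of that block.

Let $B_j(s)$ be the set of labels that differ from $i_s$ in bit $j$ and agree with it in all higher bits. These sets are $\mathcal F_s$-measurable and are disjoint for different $j$.

Let $\xi=1$ if bit $j$ on $I$ differs from bit $j$ at $s$, and let $\xi=-1$ otherwise. This is a fair sign, independent of all drawn bits other than bit $j$ on $I$. In particular, it is independent of $\mathcal F_s$. For $t>s$, there are two cases.

- If $t\in I$, the higher bits at $t$ and $s$ agree. So $i_t\in B_j(s)$ exactly when $\xi=1$.
- If $t\notin I$, the event $i_t\in B_j(s)$ is independent of $\xi$.

It follows that

$$\mathbb E\sum_{i\in B_j(s)}|\pi_{i,s}-\kappa_{i,s}|\ \ge\ \mathbb E\Big[\xi\sum_{i\in B_j(s)}(\pi_{i,s}-\kappa_{i,s})\Big]=\frac R2\sum_{t\in I}k(t-s)\ge\frac{Ra_j}2.\tag{9}$$

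Sum over $j\in Q$ and over the $j$-early slots. By (7) and (8),

$$\Gamma\ge\frac{RA}{16}\ge\frac R{128}\Lambda_{N,T}(k).\qquad∎$$

## D Proof of Theorem 3

The upper bound is Theorem 1. Write $W(u)=\sum_{\tau\le u}k(\tau)$. This function is concave, with $W(0)=0$. We may assume $k(1)>0$.

**Lemma 3.** *Let $k$ be nonincreasing. Let $m$ be a power of two with $4\le m\le(N-1)/2$. Let $\ell\ge1$ be an integer with $L=m\ell\le T$. Then*

$$\Gamma^{\rm fix}(N,T,k)\ge\frac R{32}\cdot\frac LT\cdot\frac{W(\ell)}{W(L)}\sum_{\tau=2\ell}^Lk(\tau).$$

*Proof.* Give the first $T-L$ slots zero demand, and renumber the rest $1,\dots,L$. On these slots, use the network of Appendix C with $n=2m$.

Order the wet sites uniformly at random. Call the first $m$ sites $b_1,\dots,b_m$, and let $U$ be the set of the other $m$. Divide time into $m$ blocks of length $\ell$. During block $j$, let $\mathcal F_t=\sigma(b_1,\dots,b_j)$.

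Put $\delta=W(\ell)/(2W(L))$. The comparison plan $x^*$ gives load one to $b_j$ during block $j$, and load $\delta$ to each site of $U$ throughout. All other wet loads are zero.

Consider slot $t$ of block $j$, after $u$ slots of that block have passed. Under $x^*$:

- site $b_j$ has stress $W(u)$;
- site $b_{j-r}$ has stress $W(u+r\ell)-W(u+(r-1)\ell)$, which is nonincreasing in $r\ge1$;
- each site of $U$ has stress $\delta W(t-1)\le W(\ell)/2$.

For $j\ge2$, the stresses of $b_j$ and $b_{j-1}$ sum to at least $W(\ell)$, so one of these two sites is worst off. For $j=1$, site $b_1$ is worst off. Choose such a site as $i_t$, by a rule that depends only on $t$. Then $i_t$ is adapted and never lies in $U$. Define the prices as in Appendix C, with $L$ in place of $T$.

For every plan, $T$ times its cost is at least (6). For $x^*$, equality holds. An online algorithm thus has expected total cost at least $C_0$.

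In (6) for $x^*$, the unit loads are adapted and contribute zero in expectation. Also $\pi_{i,s}=0$ for $i\in U$. The expected gap is therefore at least

$$\frac\delta T\sum_{s=1}^L\mathbb E\sum_{i\in U}\kappa_{i,s}.$$

Given $\mathcal F_s$, each site not yet revealed belongs to $U$ with probability at least $1/2$. If $\tau\ge2\ell$, then $s+\tau$ is at least two blocks after $s$, so $i_{s+\tau}$ is not yet revealed. For $s\le L/4$, this gives

$$\mathbb E\sum_{i\in U}\kappa_{i,s}\ge\frac R2\sum_{\tau=2\ell}^{3L/4}k(\tau)\ge\frac R4\sum_{\tau=2\ell}^Lk(\tau).$$

The last step uses monotonicity of $k$ and $L\ge4\ell$. Summing over $s\le L/4$ proves the lemma. ∎

**Completing the proof.** Fix $T'$, and write $\Lambda=\Lambda_{N,T'}(k)$. We may assume $\Lambda>k(1)$.

The maximum in (3) is attained by filling lags in decreasing order of $\tau k(\tau)$. By unimodality, the filled lags can be taken to form an interval $[u,v]$ whose interior is fully filled. Then $\ln(v/(u+1))\le\ln N$, so $v\le2uN$.

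Call $[2^j,2^{j+1})$ *octave $j$*, and let $q=\lfloor\log_2(N-1)\rfloor-2\ge1$. The interval $[u,v]$ meets at most $q+5\le6q$ octaves. Hence some $q$ consecutive octaves $\alpha_0,\dots,\beta$, with $\alpha_0\ge1$, have total weight

$$A\ge(\Lambda-k(1))/6.$$

Let $\alpha$ be the largest index such that octaves $\alpha,\dots,\beta$ have weight at least $A/2$. Put $\ell=2^{\alpha-1}$ and $L=2^{\beta+1}$. Then $m=L/\ell$ satisfies $4\le m\le2^{q+1}\le(N-1)/2$.

Octaves $\alpha+1,\dots,\beta$ weigh less than octaves $\alpha_0,\dots,\alpha$, so $W(L-1)\le2W(4\ell)$. By concavity,

$$W(L)\le2W(L-1)\le4W(4\ell)\le16W(\ell).$$

Lemma 3 with $T=L$ gives $\Gamma^{\rm fix}(N,L,k)\ge RA/1024$. Take the supremum over $T'$. ∎

## E Proof of Theorem 4

**(a)** We use the following identity of Stein and Weiss [20]. If $E\subset\mathbb R$ has finite measure and $F(z)=\mathrm{p.v.}\int_E\frac{dv}{v-z}$, then

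$$|\{z:|F(z)|>\lambda\}|=\frac{2|E|}{\sinh\lambda}\qquad(\lambda>0).$$

Let $D$ denote $D_k$ for the unnormalized kernel $1/\tau$. Take $V\subset\{1,\dots,T\}$ with $|V|=pT$, and put $E=\bigcup_{t\in V}[t,t+1)$.

A cell's contribution to the integral of $F$ over that same cell is zero by symmetry. So $\int_t^{t+1}F=(D_K\mathbf 1_V)(t)$, where

$$K(\tau)=\int_0^1\!\!\int_0^1\frac{da\,db}{\tau+b-a}=(\tau+1)\ln(\tau+1)-2\tau\ln\tau+(\tau-1)\ln(\tau-1).$$

Jensen's inequality gives $K(\tau)\ge1/\tau$. Telescoping gives $\sum_\tau(K(\tau)-1/\tau)=1-\gamma$, where $\gamma$ is Euler's constant. Therefore

$$\frac1T\sum_{t=1}^T|D\mathbf 1_V(t)|\le\Phi(p):=\int_0^\infty\min\Big\{1,\frac{2p}{\sinh\lambda}\Big\}\,d\lambda+2(1-\gamma)p.$$

The function $\Phi$ is increasing and concave. Writing $u=\int_0^1\mathbf 1\{u>r\}\,dr$ and applying Jensen's inequality extends this bound to every $u:\{1,\dots,T\}\to[0,1]$ with mean $p$.

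Apply it to the sequences $y_i/R$, whose means sum to at most one. By Lemma 1, the gap is at most $RN\Phi(1/N)/Z_T$.

Splitting the integral at $\lambda=2p$ gives

$$\Phi(p)\le2p+2p\ln\coth p+2(1-\gamma)p.$$

Since $\coth p\le1/p+p/3$, for $N\ge3$ we obtain

$$N\Phi(1/N)\le2\ln N+2+\frac2{3N^2}+2(1-\gamma)<2\ln N+3.$$

Finally, $Z_T\ge\ln T$.

**(b)** In Appendix C, take $n=N-1$, and let the $i_t$ be independent and uniform. Fix $\ell<n$, a slot $s\le T-\ell$, and a wet site $i$.

Let $G$ be the event that $i$ is not drawn in the $\ell$ slots after $s$. Then $\Pr(G)\ge1-\ell/n$, and later draws are independent of $G$. Hence

$$\mathbb E(\kappa_{i,s}-\pi_{i,s})^+\ge\mathbb E[(\kappa_{i,s}-\pi_{i,s})\mathbf 1_G]=\Pr(G)\,\frac{RZ_\ell}{nZ_T}.$$

By (7),

$$\Gamma\ge R\Big(1-\frac\ell T\Big)\Big(1-\frac\ell n\Big)\frac{Z_\ell}{Z_T}.$$

Take $\ell=\lfloor N/\ln N\rfloor$, and use $Z_\ell\ge\ln N-\ln\ln N$ and $Z_T\le1+\ln T$.

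**(c)** In Lemma 3, let $m$ be the largest power of two not exceeding $\min\{(N-1)/2,\sqrt T\}$, and let $\ell=\lfloor T/m\rfloor$. Then $m\ge4$ and $L\ge T/2$. Also

$$\frac{W(\ell)}{W(L)}\ge\frac{\ln\sqrt T}{1+\ln T}\ge\frac13,\qquad\sum_{\tau=2\ell}^Lk(\tau)\ge\frac{\ln(m/2)}{Z_T}.$$

Since $m/2\ge2$ and $m/2>\sqrt N/4$, we have $(m/2)^3>\sqrt N$. Thus $\ln(m/2)\ge\frac16\ln N$, and the claim follows.

**(d)** Use the bit construction of Appendix C, with $Q$ restricted to indices satisfying $2w\le2^j\le T/2$. At least $\log_2(T/w)-3\ge\frac14\log_2(T/w)$ indices qualify. Choose as many as possible, up to $\lfloor\log_2(N-1)\rfloor$. Each has $a_j\ge1/(2Z_T)$.

Call $s$ *safe* if it lies in the first half of a block of length $2^{\min Q}$. For a safe slot, the inputs through slot $s+w$ are $\mathcal F_s$-measurable. The algorithm's term in (6) for that slot therefore still has expectation zero. In every other slot, its term is at least that of the offline optimum.

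So the bound (7) holds with the sum restricted to safe slots. Half of the $j$-early slots are safe, and (9) gives a gap of at least $R|Q|/(64Z_T)$. This proves (d). ∎
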